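# Convex Markov Random Fields with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

A convex Markov Random Field is an energy made of convex functions of labels and of label differences. It can be minimized by a sequence of unit jumps, and its dual is a network flow problem. Jumps work for the larger class of $L^\natural$-convex functions, whereas the flow dual appears to need the special form of the terms. We ask how much of this gap remains when hidden nodes are allowed.

For pairwise terms nothing remains. Every $L^\natural$-convex function of two variables with $r$ linear pieces is the min-marginal of a convex MRF of size $O(r)$, whatever the number of labels. For three variables such a representation may not exist, and we give an exact criterion for any number of variables.

The same construction shows that every submodular energy with terms of order at most three can be minimized by one graph cut, for any number of ordered labels. As an application, we determine the possible energy decreases of the jump algorithm: they are governed by Horn's problem on eigenvalues of sums of Hermitian matrices.

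## 1 Introduction

Image stitching, phase unwrapping and image restoration lead to energies of the form

$$E(\mathbf x)=\sum_{u\in\mathcal V}D_u(x_u)+\sum_{(u,v)\in\mathcal E}V_{uv}(x_v-x_u)\tag{1}$$

in which every variable ranges over an interval of at most $K$ integers and all terms are convex. Following Kolmogorov [8], we call them *convex MRF functions*.

Two algorithms are given in [8] (see also [9]). The *primal* algorithm repeatedly adds the best binary vector to $\mathbf x$ (step UP) or subtracts the best one (step DOWN), and needs at most $2K$ steps. Its analysis holds for all $L^\natural$-convex functions. The *primal-dual* algorithm, which is much faster in the experiments of [8], also maintains a flow and relies on the form (1).

The two classes differ already on a single edge. A function (1) of two variables has $O(K)$ degrees of freedom. An $L^\natural$-convex function of two variables, such as $\log(1+e^{x_1}+e^{x_2})$, has $K^2$. Similarly, the stitching energy in [8] penalizes the two components of the image gradient separately, and a joint $L^\natural$-convex penalty $F(x_v-x_u,x_w-x_u)$ takes it outside (1).

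This comparison ignores auxiliary variables. Let us call $F$ *MRF-representable* if

$$F(\mathbf x)=\min_{\mathbf y}E(\mathbf x,\mathbf y)$$

for some convex MRF function $E$. Such an $F$ must be $L^\natural$-convex. Which $L^\natural$-convex functions arise in this way?

**Known representations** The corresponding question for minimum cuts has been studied extensively. Ishikawa [5] represents convex pairwise terms by a graph with a node for each variable and label. The construction extends to all submodular pairwise terms [3, 17]. For binary variables, submodular terms of order three are representable as well (Billionnet and Minoux [2], Kolmogorov and Zabih [10]). Živný et al. [19] show that this fails for order four. Ramalingam et al. [15] treat classes of higher-order multi-label terms by encoding labels with binary variables.

The case of order three with more than two labels does not follow by combining such an encoding with [2]. For example, let $x_1,x_2\in\{0,1\}$ and $x_3\in\{0,1,2\}$, and let $z,z'$ be the indicators of $x_3\ge1$ and $x_3\ge2$. The function

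$$-x_1x_2(z-z')-(x_1+x_2)z'$$

is submodular in $(x_1,x_2,x_3)$. However, any cubic polynomial that agrees with it for $z\ge z'$ has mixed difference $+1$ in $x_1,x_2$ at $(z,z')=(0,1)$, and so is not submodular.

**Our contributions** We first prove that an energy with terms of order at most three is graph-representable if and only if it is submodular (theorem 1). This unifies the results of [2, 10] and [3, 5, 17]. By [19], the order cannot be increased.

Our graph has auxiliary nodes that compute majorities, and its definition commutes with shifts of the labels. We can therefore fold it into a convex MRF whose hidden nodes compute medians. This gives the main result: a pairwise energy is MRF-representable if and only if it is $L^\natural$-convex (theorem 3). Joint gradient penalties are covered too. The representation is linear in the number of pieces of the terms. Minimization thus becomes a minimum cost flow problem whose size does not depend on $K$, while the graphs in [3, 17] use up to order $K^2$ arcs per term.

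For any number of variables, we show that $F$ is MRF-representable exactly when $F(\mathbf x-x_0\mathbf 1)$ is graph-representable as a function of $(x_0,\mathbf x)$. We deduce for which numbers of variables and labels all $L^\natural$-convex functions are MRF-representable (theorem 5). Finally, we characterize the energies that the primal algorithm can produce under different schedules of UP and DOWN (theorem 7).

**Other related work** Up to sign, $L^\natural$-convex functions of two variables are the *hives* of Knutson and Tao [6, 7]. In product-mix auctions $L^\natural$-convex functions are written as signed sums of maxima, called positive and negative bids (see [1]). We also start from a signed sum. The new point is that, with medians in place of maxima, the signed sum is the optimal value of a network problem.

Danilov et al. [4] and Speyer and Williams [18] express tropical Plücker functions through disjoint paths in grids, whose size grows with the range of the variables. These models may give another route to the existence statement in theorem 3(b). We do not see how to obtain theorem 1 or a bound independent of $K$ from them.

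**Outline** Section 2 treats third-order functions and minimum cuts. Section 3 derives the representation of pairwise terms, and section 4 considers more variables. Section 5 applies the results to the primal algorithm.

## 2 Third-order functions

We use the following conventions.

- We write $\mathbf e_u$ for a unit vector, $\mathbf 1$ for the vector of ones, $[\cdot]$ for the indicator of a statement, and $a^+=\max\{a,0\}$. Differences are denoted by $\nabla_uF(\mathbf x)=F(\mathbf x)-F(\mathbf x-\mathbf e_u)$.

- Terms in (1) may equal $+\infty$ outside an interval, so constraints $x_v-x_u\le c$ are allowed. Since ranges are finite, replacing $+\infty$ with sufficiently steep linear pieces changes no finite minimum.

- A function $f$ on a box is *graph-representable* if

$$f(\mathbf x)=const+\min_{\mathbf z}\sum_{(u\to v)}c_{uv}\,z_u(1-z_v)\tag{2}$$

for a directed graph with capacities $c_{uv}\in[0,+\infty]$, where $\infty\cdot0=0$. Vector $\mathbf z$ is binary. Its value is fixed at the source ($z_s=1$), at the sink ($z_t=0$) and at the *threshold nodes* ($z_{(i,a)}=[x_i\ge a]$ for each label $a$ of $x_i$ except the smallest). All other nodes are free. Linear terms in $\mathbf z$, and hence arbitrary unary functions of $x_i$, can be expressed by arcs at $s$ and $t$.

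### 2.1 Submodular and $L^\natural$-convex functions

Let $\vee,\wedge$ be component-wise maximum and minimum. A function $F:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is *$L^\natural$-convex* if

$$F(\mathbf x)+F(\mathbf y)\ge F((\mathbf x-d\mathbf 1)\vee\mathbf y)+F(\mathbf x\wedge(\mathbf y+d\mathbf 1))\tag{3}$$

for all $\mathbf x,\mathbf y$ and all integers $d\ge0$. It is *submodular* if this holds for $d=0$. Whenever the points involved lie in the domain, (3) gives

$$\nabla_u\nabla_vF(\mathbf x)\le0\quad(u\ne v),\qquad \nabla_uF(\mathbf x+\mathbf 1)\ge\nabla_uF(\mathbf x).\tag{4}$$

For a finite function on a box, the first condition is equivalent to submodularity. We need the following standard facts [12].

(P1) $F$ is $L^\natural$-convex if and only if $F(\mathbf x-x_0\mathbf 1)$ is submodular in $(x_0,\mathbf x)$.

(P2) Sums and partial minimization preserve both properties. In particular, graph-representable functions are submodular, and MRF-representable functions are $L^\natural$-convex.

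(P3) The domain of an $L^\natural$-convex function is described by bounds on variables and on their differences.

(P4) Triangulate the plane by the lattice lines in directions $(1,0)$, $(0,1)$ and $(1,1)$. Suppose the domain of $F$ is the set of lattice points of a convex union of triangles. Then $L^\natural$-convexity, conditions (4) and convexity of the piecewise-linear interpolation of $F$ are all equivalent.

The maximal regions on which this interpolation is affine are the *pieces* of $F$.

### 2.2 The majority construction

**Theorem 1.** *(a) Every submodular function $f:\{0,\dots,K-1\}^3\to\mathbb R$ is graph-representable with $O(K^3)$ nodes and arcs.*

*(b) A sum of finite terms on a box, each depending on at most three variables, is graph-representable if and only if it is submodular.*

We describe the construction on the infinite lattice, since this version is needed in section 3. Let $G:\mathbb Z^3\to\mathbb R$ be submodular. Throughout, $\{i,j,k\}=\{1,2,3\}$. Define

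$$m_k=-\nabla_i\nabla_jG\ge0,\qquad \tau=-\nabla_1\nabla_2\nabla_3G.$$

Note that $\tau=\nabla_km_k$ for each of the three values of $k$.

A *line of direction $k$* is obtained by fixing integers $p_i,p_j$ and letting $p_k$ run through $\mathbb Z\cup\{\pm\infty\}$ in increasing order. The points with $p_k=-\infty$ and $p_k=+\infty$ are its *lower* and *upper ends*. An end belongs to one line, and a point of $\mathbb Z^3$ belongs to three.

Assume that $\tau$ has finite support on every line. Then $m_k$ is constant near each end of a line of direction $k$, which defines $m_k$ at that end. We assign weights

$$w(p)=\begin{cases}\tau(p)&\text{if }p\in\mathbb Z^3,\\ m_k(p)&\text{if }p_k=-\infty,\\ -m_k(p)&\text{if }p_k=+\infty.\end{cases}$$

On a line of direction $k$, the weights up to and including a point $p$ other than the upper end add up to $m_k(p)$. The whole line has weight zero. Hence:

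(W) Every initial segment of a line has non-negative weight, and every final segment has non-positive weight.

Let $S$ be the set of points of non-zero weight. For $\mathbf x\in\mathbb Z^3$ define

$$Y(\mathbf x)=\{p\in S\mid p_i\le x_i\text{ for at least two indices }i\}.$$

A set $Y\subseteq S$ is *admissible for $\mathbf x$* if it satisfies the following conditions.

(A1) If $p\in Y$ and $q\in S$ precedes $p$ on a line, then $q\in Y$.

(A2) If $p\in S$ is a lower end and $x_i\ge p_i$ for one of its finite coordinates, then $p\in Y$.

(A3) If $p\in Y$ is an upper end, then $x_i\ge p_i$ for both of its finite coordinates.

The set $Y(\mathbf x)$ is admissible. The next lemma says that it has the smallest weight, and that this weight reproduces the mixed differences of $2G$.

**Lemma 2.** *(a) If $Y$ is admissible for $\mathbf x$ and differs from $Y(\mathbf x)$ in finitely many points, then*

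$$w(Y\setminus Y(\mathbf x))\ \ge\ 0\ \ge\ w(Y(\mathbf x)\setminus Y).$$

*(b) With differences taken in $\mathbf x$, there holds $\sum_{p\in S}w(p)\,\nabla_i\nabla_j[p\in Y(\mathbf x)]=2\nabla_i\nabla_jG(\mathbf x)$.*

**Lemma 2, part (a)** Split $A=Y\setminus Y(\mathbf x)$ into three disjoint sets:

$$\begin{aligned}A_3&=\{p\in A\mid p_1>x_1,\ p_2>x_2\},\\ A_2&=\{p\in A\mid p_1>x_1,\ p_2\le x_2,\ p_3>x_3\},\\ A_1&=\{p\in A\mid p_1\le x_1,\ p_2>x_2,\ p_3>x_3\}.\end{aligned}$$

Let $p\in A_k$. Then $p_i>x_i$ and $p_j>x_j$, and $p$ is not an upper end by (A3). Thus $p_i,p_j$ are finite, and $p$ lies on a line of direction $k$.

Suppose that $q\in S$ precedes $p$ on this line. We have $q\in Y$ by (A1), and $q\notin Y(\mathbf x)$ since $q_i>x_i$ and $q_j>x_j$. Decreasing coordinate $k$ preserves the inequalities defining $A_k$, so $q\in A_k$. Therefore $A_k$ is a disjoint union of initial segments of lines of direction $k$, intersected with $S$. Property (W) gives $w(A_k)\ge0$.

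For $R=Y(\mathbf x)\setminus Y$ define $R_1,R_2,R_3$ by exchanging $>$ and $\le$ above. By (A2), $R$ contains no lower end, so each $p\in R_k$ lies on a line of direction $k$. Every later point of $S$ on that line is in $Y(\mathbf x)$, is outside $Y$ by (A1), and belongs to $R_k$. Hence $R_k$ consists of final segments, and $w(R_k)\le0$.

**Lemma 2, part (b)** With $b_i=[x_i\ge p_i]$ we have

$$[p\in Y(\mathbf x)]=b_1b_2+b_1b_3+b_2b_3-2b_1b_2b_3.$$

Applying $\nabla_i\nabla_j$ gives $[p_i=x_i]\,[p_j=x_j]\,(1-2b_k)$. Only the line of direction $k$ through $\mathbf x$ contributes to the sum. Its total weight is zero, and its points with $b_k=1$ have weight $m_k(\mathbf x)$. The sum equals $-2m_k(\mathbf x)$, as required. □

**Theorem 1, part (a)** Let $\bar{\mathbf x}$ be the point of the box nearest to $\mathbf x$, and put $G(\mathbf x)=f(\bar{\mathbf x})$. This function is submodular, and $\nabla_iG(p)=0$ unless $1\le p_i\le K-1$. Thus all finite coordinates of points of $S$ lie in this range, and $|S|\le(K-1)^3+6(K-1)^2$.

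Introduce a free node $z_p=[p\in Y]$ for each $p\in S$, with the linear term $\frac12w(p)z_p$. Conditions (A1)–(A3) are implications between free nodes and threshold nodes, so they can be imposed by arcs of infinite capacity. In (A1) consecutive points of $S$ suffice, which leaves $O(|S|)$ arcs.

By lemma 2(a), this graph represents $\frac12w(Y(\mathbf x))$. By lemma 2(b), all mixed differences of $f(\mathbf x)-\frac12w(Y(\mathbf x))$ vanish. The remainder is therefore a sum of unary functions, and we add it to the graph.

**Theorem 1, part (b)** Necessity is (P2). For sufficiency we regroup the terms, as is done for binary variables in [2, 10]. Let $E$ be the energy, with at most one term for each set of variables. For each third-order term $f$ and each pair $u,v$ of its variables, let $\mu(a,b)$ be the minimum of $-\nabla_u\nabla_vf$ over the third variable at $(x_u,x_v)=(a,b)$. Move the function

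$$-\sum_{1\le a\le x_u}\ \sum_{1\le b\le x_v}\mu(a,b)$$

from $f$ to the pairwise term on $u,v$ (labels are taken to start at 0). All third-order terms become submodular.

Different triples containing $u,v$ have different third variables, so their minima are attained simultaneously. For the new pairwise term, $-\nabla_u\nabla_v$ at $(a,b)$ therefore equals the minimum of $-\nabla_u\nabla_vE$ over the other variables, which is non-negative. Now every term is submodular and part (a) applies. □

## 3 Pairwise $L^\natural$-convex functions

By a *difference constraint* we mean an inequality $z-z'\le c$ between two variables, with $c$ an integer. We write $\operatorname{med}$ for the median of three numbers.

**Theorem 3.** *(a) Let $F:\mathbb Z^2\to\mathbb R$ be $L^\natural$-convex with $r$ pieces. There are $O(r)$ integer variables $\mathbf y$, an affine function $\ell$ and a system $\mathcal C$ of $O(r)$ difference constraints such that*

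$$F(x_1-x_3,\,x_2-x_3)=\min\{\ell(\mathbf x,\mathbf y)\mid(\mathbf x,\mathbf y)\text{ satisfies }\mathcal C\}\qquad\forall\,\mathbf x\in\mathbb Z^3.$$

*The minimum is attained at a vector with components*

$$y^*_p(\mathbf x)=\operatorname{med}(x_1-p_1,\ x_2-p_2,\ x_3-p_3),\tag{5}$$

*where $p_1,p_2,p_3$ are constants, at most one of them infinite.*

*(b) Every $L^\natural$-convex function with domain in $\{0,\dots,K-1\}^2$ is MRF-representable with $O(K^2)$ nodes and edges, each node having at most $K$ labels.*

*(c) A sum of finite unary and pairwise terms on $\{0,\dots,K-1\}^n$ is MRF-representable if and only if it is $L^\natural$-convex.*

Since the number of labels does not grow, the primal-dual algorithm of [8] minimizes all energies in part (c) within its bound of $2K$ steps, applied to the enlarged graph.

The size in part (b) is optimal if we count real coefficients. The function $x_1^2+x_2^2+(x_1-x_2)^2$ satisfies (4) strictly, so $L^\natural$-convex functions fill an open subset of $\mathbb R^{K^2}$. This set cannot be covered by countably many piecewise-linear families with fewer than $K^2$ parameters each.

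Part (a) allows us to remove the dependence on $K$.

**Corollary 4.** *Let an energy of $n$ variables be a sum of terms $F(x_u,x_v)$ and $F(x_v-x_u,x_w-x_u)$. Suppose that each $F:\mathbb Z^2\to\mathbb R$ is $L^\natural$-convex and is given by its subdivision into pieces and their affine functions, with $R$ pieces in total. Then minimization over a box is the dual of an uncapacitated minimum cost flow problem with $N=O(n+R)$ nodes and arcs. It can be solved in $O(N^2\log^2N)$ arithmetic operations.*

Indeed, by theorem 3(a) we have to minimize an affine function subject to $O(N)$ difference constraints and bounds. The construction below only requires reading off changes of slope and sorting vertices along lines. The running time is that of Orlin's algorithm [14].

We now prove the theorem.

**Part (a): size of the support** Put $G(\mathbf x)=F(x_1-x_3,x_2-x_3)$. It is submodular by (P1), and it is invariant under the shift $\mathbf x\mapsto\mathbf x+\mathbf 1$. The map $\pi(p)=(p_1-p_3,p_2-p_3)$ identifies orbits of the shift in $\mathbb Z^3$ with points of $\mathbb Z^2$. It maps each line injectively to a line of the triangulation in (P4). By shift invariance,

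$$m_k(p)=G(p-\mathbf e_i)+G(p-\mathbf e_j)-G(p)-G(p+\mathbf e_k).$$

The points $\pi(p-\mathbf e_i)$ and $\pi(p-\mathbf e_j)$ are the apexes of the two triangles adjacent to the edge from $\pi(p)$ to $\pi(p+\mathbf e_k)$. Thus $m_k(p)\ne0$ exactly when this edge separates two pieces.

If $\tau(p)\ne0$, then for every $k$ one of $m_k(p)$, $m_k(p-\mathbf e_k)$ is non-zero. Boundaries of all three directions meet at $\pi(p)$, so it is a vertex of the subdivision. In particular, $\tau$ has finite support on every line, and section 2.2 applies. If an end has non-zero weight, the image of its line contains an unbounded edge of the subdivision.

A subdivision of the plane into $r$ convex pieces has $O(r)$ vertices and edges. Hence the shift-invariant set $S$ consists of $O(r)$ orbits.

**Part (a): the network** Choose a set $S_0$ of representatives of the orbits, and introduce an integer variable $y_p$ for each $p\in S_0$. Extend the notation to $S$ by $y_{p+c\mathbf 1}=y_p-c$. The system $\mathcal C$ is

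$$\begin{aligned}y_q&\ge y_p&&\text{if $q$ immediately precedes $p$ among the points of $S$ on a line,}\\ y_p&\ge x_i-p_i&&\text{if $p\in S$ is a lower end and $p_i$ is finite,}\\ y_p&\le x_i-p_i&&\text{if $p\in S$ is an upper end and $p_i$ is finite.}\end{aligned}$$

Shifting the points in a constraint gives the same constraint, so there are $O(r)$ of them.

The vector (5) is consistent with the extended notation and satisfies $\mathcal C$. Indeed, the median is non-increasing along a line, and it equals the maximum of its two finite arguments at a lower end and their minimum at an upper end. Moreover, $\{p\in S\mid y_p^*\ge0\}=Y(\mathbf x)$.

Let $\mathbf y$ be any feasible vector. The set $Y=\{p\in S\mid y_p\ge0\}$ is admissible for $\mathbf x$. It contains $p+c\mathbf 1$ exactly when $c\le y_p$, so it differs from $Y(\mathbf x)$ in finitely many points. Lemma 2(a) yields

$$\sum_{p\in S_0}w(p)(y_p-y^*_p)=w(Y\setminus Y(\mathbf x))-w(Y(\mathbf x)\setminus Y)\ge0.$$

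Thus the minimum of $\frac12\sum_{p\in S_0}w(p)y_p$ subject to $\mathcal C$ equals

$$W(\mathbf x)=\tfrac12\sum_{p\in S_0}w(p)\,y^*_p(\mathbf x).$$

It remains to show that $G-W$ is affine. We have $\nabla_iy_p^*(\mathbf x)=\sum_{c\in\mathbb Z}\nabla_i[p+c\mathbf 1\in Y(\mathbf x)]$, where the sum has finitely many non-zero terms. Lemma 2(b) then gives $\nabla_i\nabla_jW=\nabla_i\nabla_jG$, so

$$G(\mathbf x)-W(\mathbf x)=h_1(x_1)+h_2(x_2)+h_3(x_3)$$

for some functions $h_i$. Adding $\mathbf 1$ to $\mathbf x$ preserves $G$ and changes $W$ by a constant. Therefore $\sum_i(h_i(x_i+1)-h_i(x_i))$ does not depend on $\mathbf x$, and each $h_i$ is affine.

**Part (b)** Define

$$F'(\mathbf x)=\min_{\mathbf z}\{F(\mathbf z)+M\|\mathbf x-\mathbf z\|_1\}.$$

This function is finite on $\mathbb Z^2$ and $L^\natural$-convex by (P2). For large $M$ it agrees with $F$ on the domain of $F$. If $\bar{\mathbf x}$ is the nearest point of the box, then $F'(\mathbf x)=F'(\bar{\mathbf x})+M\|\mathbf x-\bar{\mathbf x}\|_1$. The outside of the box thus splits into $4(K-1)$ half-strips and four quadrants on which $F'$ is affine, and $F'$ has $O(K^2)$ pieces.

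Apply part (a) to $F'$, set $x_3=0$, and add the constraints (P3) for the domain of $F$. For $(x_1,x_2)$ in the box, the median (5) lies between $y_p^*(\mathbf 0)$ and $y_p^*(\mathbf 0)+K-1$. We may restrict $y_p$ to this interval.

**Part (c)** Necessity is (P2). Suppose that $E=\sum D_u(x_u)+\sum F_{uv}(x_u,x_v)$ is $L^\natural$-convex, with one term per pair. Each $F_{uv}$ is submodular, being the only term that contributes to $\nabla_u\nabla_vE$. For $1\le a\le K-2$ put

$$\nu_{uv}(a)=\min_{0\le b\le K-2}\{\nabla_uF_{uv}(a+1,b+1)-\nabla_uF_{uv}(a,b)\}.$$

Move from $F_{uv}$ to $D_u$ a function $g(x_u)$ with $g(a+1)-2g(a)+g(a-1)=\nu_{uv}(a)$. Do this at both endpoints of every edge. All pairwise terms now satisfy (4), so they are $L^\natural$-convex by (P4).

The minima for different neighbors $v$ are attained simultaneously. Hence the second difference of the new $D_u$ at $a$ equals $\nabla_uE(\mathbf x+\mathbf 1)-\nabla_uE(\mathbf x)$ for some $\mathbf x$ with $x_u=a$. It is non-negative by (4). The unary terms are therefore convex, and part (b) completes the proof. □

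As a small illustration, take $G(\mathbf x)=\max\{x_1,x_2,x_3\}-x_3$. The set $S_0$ consists of the origin, with weight $-1$, and three lower ends, with weight $1$. We obtain

$$\max\{x_1,x_2,x_3\}=\min\{\tfrac12(y_{12}+y_{13}+y_{23}-y)\mid y_{ij}\ge x_i,\ y_{ij}\ge x_j,\ y_{ij}\ge y\}.$$

## 4 More than two variables

In section 3 we converted a graph for $F(\mathbf x-x_0\mathbf 1)$ into a convex MRF for $F$. We now show that such a conversion is always possible, even when the graph has no symmetry.

Let $K\ge2$, $\mathcal X=\{0,\dots,K-1\}^n$ and $F:\mathcal X\to\mathbb R$. For $L\ge1$ put $N=L+K-1$ and define

$$F_L(x_0,\mathbf x)=F(\mathbf x-x_0\mathbf 1),\qquad 0\le x_0\le L,\quad 0\le x_i\le N,$$

with the value $+\infty$ if $\mathbf x-x_0\mathbf 1\notin\mathcal X$.

**Theorem 5.** *(a) $F$ is MRF-representable if and only if $F_L$ is graph-representable for every $L$.*

*(b) All $L^\natural$-convex functions $\mathcal X\to\mathbb R$ are MRF-representable if and only if $n\le2$ or $(n,K)=(3,2)$.*

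Part (a) is a structural statement, and we do not claim that it gives an efficient test. The variable $x_0$ in it cannot be omitted. The proof of part (b) shows that

$$F(\mathbf x)=\max\{x_1,x_2,x_3,1\}-\min\{x_1,x_2,x_3,1\}+(\min\{x_1,x_2\}-\max\{x_3,1\})^+\tag{6}$$

is not MRF-representable on $\{0,1,2\}^3$. Yet it is $L^\natural$-convex, and it is graph-representable by theorem 1.

The following lemma is proved in the Appendix.

**Lemma 6.** *MRF-representable functions form a closed subset of $\mathbb R^{\mathcal X}$.*

**Part (a), necessity** If $E$ represents $F$, then $E(\mathbf x-x_0\mathbf 1,\mathbf y-x_0\mathbf 1)$ is a convex MRF function of $(x_0,\mathbf x,\mathbf y)$. Ishikawa's construction [5] puts it in the form (2). Declare the threshold nodes of $\mathbf y$ free, and keep them ordered by infinite arcs. The resulting graph represents $F_L$.

**Part (a), sufficiency** Take a graph representing $F_L$. Give each free node $v$ an integer variable $y_v\in[-N-1,K-1]$. For $\mathbf x\in\mathcal X$, set the other nodes to

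$$y_s=K-1,\qquad y_t=-N-1,\qquad y_{(0,a)}=-a,\qquad y_{(i,a)}=x_i-a.$$

Then $H(\mathbf x,\mathbf y)=\sum c_{uv}(y_u-y_v)^+$ is a convex MRF function. For each integer level $d\in[-(K-1),N]$ let $z_v^d=[y_v+d\ge0]$. Counting the levels that separate $y_u$ from $y_v$ gives

$$H(\mathbf x,\mathbf y)=\sum_d\ \sum_{(u\to v)}c_{uv}\,z^d_u(1-z^d_v).\tag{7}$$

At every level $z_s^d=1$ and $z_t^d=0$. The threshold nodes encode the point $(d,\mathbf x+d\mathbf 1)$, truncated to the box of $F_L$. The value of $F_L$ at this point is

- $F(\mathbf x)$ for $0\le d\le L$;
- $F((\mathbf x-j\mathbf 1)\vee\mathbf 0)$ for $d=-j$, where $1\le j\le K-1$;
- $F((\mathbf x+j\mathbf 1)\wedge(K-1)\mathbf 1)$ for $d=L+j$, where $1\le j\le K-1$.

All inner sums in (7) can be minimized at once. To see this, let $\mathbf z^d$ be the minimal minimizer at level $d$. The fixed values are non-decreasing in $d$, so $\mathbf z^d\wedge\mathbf z^{d+1}$ is feasible at level $d$ and $\mathbf z^d\vee\mathbf z^{d+1}$ at level $d+1$. By submodularity both are optimal, and minimality gives $\mathbf z^d\le\mathbf z^{d+1}$. Any such non-decreasing sequence comes from a vector $\mathbf y$. Consequently,

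$$\min_{\mathbf y}H(\mathbf x,\mathbf y)=(L+1)F(\mathbf x)+B(\mathbf x)+const,$$

where $B$, the sum of the values in the last two cases, does not depend on $L$. Thus $F+B/(L+1)$ is MRF-representable for every $L$, and so is $F$ by lemma 6.

**Part (b)** The case $n\le2$ follows from theorem 3. For $(n,K)=(3,2)$ apply theorem 1: on binary variables $z_u(1-z_v)=(z_u-z_v)^+$, so (2) is itself a convex MRF.

For the remaining cases we use the example of Živný et al. [19]. Up to an additive constant, it is the function $\psi$ on $\{0,1\}^4$ equal to $0$ at $0000$ and $1111$, to $2$ at $1100$, and to $1$ elsewhere. It is submodular but not graph-representable. Its Lovász extension

$$\hat\psi(\mathbf x)=\max_ix_i-\min_ix_i+(\min\{x_1,x_2\}-\max\{x_3,x_4\})^+$$

is submodular [11, 12] and shift-invariant. Hence both $\hat\psi$ and $\hat\psi(x_1,x_2,x_3,1)$ are $L^\natural$-convex.

For $n\ge4$ take $F=\hat\psi(x_1,\dots,x_4)$, so that $\psi$ is a restriction of $F_1(0,\cdot)$. For $n=3$ and $K\ge3$ take $F=\hat\psi(x_1,x_2,x_3,1)$, which is (6). Then

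$$F_1(b_4,\ b_1+1,\ b_2+1,\ b_3+1)=\psi(b_1,b_2,b_3,b_4)\qquad\forall\,\mathbf b\in\{0,1\}^4.$$

In both cases a graph for $F_1$ would give a graph for $\psi$, by merging some threshold nodes with $s$ or $t$. By part (a), $F$ is not MRF-representable. □

## 5 Schedules of the primal algorithm

The primal algorithm may call UP and DOWN in any order [8]. Theorem 3 lets us describe all ways in which the energy can depend on this choice. We ignore the stopping rule and allow $T$ steps from a configuration $\mathbf x^0$ of finite energy. For $a,b\ge0$ with $a+b\le T$ define

$$\mathcal B(a,b)=\{\mathbf x\mid\mathbf x^0-b\mathbf 1\le\mathbf x\le\mathbf x^0+a\mathbf 1\},\qquad\Phi(a,b)=\min_{\mathbf x\in\mathcal B(a,b)}E(\mathbf x).$$

For $1\le j\le T$ put

$$\begin{aligned}\alpha_j&=\Phi(j-1,0)-\Phi(j,0),\\ \beta_j&=\Phi(0,j-1)-\Phi(0,j),\\ \gamma_j&=\Phi(j-1,T-j+1)-\Phi(j,T-j).\end{aligned}$$

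**Theorem 7.** *(a) After $a$ steps UP and $b$ steps DOWN, in any order and with any tie-breaking, the energy equals $\Phi(a,b)$.*

*(b) A real table $\Phi$ arises from some convex MRF function and starting point if and only if it is non-increasing in $a$ and $b$, and $F(x_1,x_2)=\Phi(x_1,-x_2)$ is $L^\natural$-convex.*

*(c) Sequences $\alpha,\beta,\gamma$ arise in this way if and only if there are positive semidefinite Hermitian $T\times T$ matrices $A,B$ such that $A$, $B$ and $A-B$ have eigenvalues $\alpha$, $\beta$ and $\gamma$, listed in non-increasing order.*

Thus $\alpha$ and $\beta$ are the energy decreases in runs that use only UP and only DOWN. The number $\gamma_j$ is the gain from replacing one more DOWN with an UP in a run of length $T$. Part (a) is close to the analyses in [8, 13]. The new content is the realization by convex MRFs in parts (b) and (c).

**Part (a)** We use induction and consider a step UP; the step DOWN is symmetric. Let $\mathbf x$ minimize $E$ over $\mathcal B(a,b)$, and let $\mathbf z$ minimize it over $\mathcal B(a+1,b)$. Since $\mathbf z\wedge\mathbf x\in\mathcal B(a,b)$, submodularity gives $E(\mathbf z\vee\mathbf x)\le E(\mathbf z)$. We may therefore assume $\mathbf z\ge\mathbf x$.

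Since $(\mathbf z-\mathbf 1)\vee\mathbf x\in\mathcal B(a,b)$, inequality (3) gives $E(\mathbf z\wedge(\mathbf x+\mathbf 1))\le E(\mathbf z)$. So the set $\mathbf x+\{0,1\}^n$, which lies in $\mathcal B(a+1,b)$, contains a minimizer over $\mathcal B(a+1,b)$.

**Part (b)** Monotonicity is clearly necessary. The function $F$ is obtained by minimizing $E(\mathbf z)$ subject to $x_2\le z_u-x_u^0\le x_1$ for all $u$, on the triangle $x_2\le0\le x_1$, $x_1-x_2\le T$. It is $L^\natural$-convex by (P2).

Conversely, represent $F$ by theorem 3(b), after shifting the labels of $x_2$. Start from $x_1=x_2=0$, with the hidden nodes given by (5). A configuration of finite energy in $\mathcal B(a,b)$ has $0\le x_1\le a$ and $-b\le x_2\le0$. Its energy is at least $F(x_1,x_2)\ge F(a,-b)$. Equality holds at $(x_1,x_2)=(a,-b)$ with hidden nodes (5). This configuration lies in $\mathcal B(a,b)$, because each median changes by an amount between $-b$ and $a$.

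**Part (c)** By (P4), $F$ is $L^\natural$-convex exactly when the interpolation of $-\Phi$ is concave, that is, when $-\Phi$ is a hive. Its increments are $\beta$ from $(0,0)$ to $(0,T)$, then $\gamma$ from $(0,T)$ to $(T,0)$, and $\alpha$ from $(0,0)$ to $(T,0)$. By the theorem of Knutson and Tao [6, 7], a real hive with these increments exists if and only if there are Hermitian matrices $B$, $C$ and $A=B+C$ with ordered spectra $\beta$, $\gamma$ and $\alpha$.

It remains to check that such a table is non-increasing exactly when $\alpha,\beta\ge0$. Necessity is clear. For sufficiency, repeated use of the second inequality in (4) gives

$$\Phi(a-1,b)-\Phi(a,b)\ge\alpha_{a+b},\qquad\Phi(a,b-1)-\Phi(a,b)\ge\beta_{a+b}.$$

The claim now follows from part (b). □

## Appendix: proof of lemma 6

We first bound the number of hidden nodes by merging those that behave identically. For binary variables this argument appears in [16].

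Let $E$ represent $F:\mathcal X\to\mathbb R$, and let $\mathbf y(\mathbf x)$ be the minimal minimizer of the submodular function $E(\mathbf x,\cdot)$. Suppose that $\mathbf x'\le\mathbf x+d\mathbf 1$ with $d\ge0$. Apply (3) to the configurations $(\mathbf x',\mathbf y(\mathbf x'))$ and $(\mathbf x,\mathbf y(\mathbf x))$. The configurations on the right-hand side have visible parts $\mathbf x$ and $\mathbf x'$, so both are optimal for their visible parts. Minimality of $\mathbf y(\mathbf x')$ gives $\mathbf y(\mathbf x')\le\mathbf y(\mathbf x)+d\mathbf 1$. Taking $d=0$ and $d=K-1$, we obtain

$$\mathbf y(\mathbf 0)\le\mathbf y(\mathbf x)\le\mathbf y(\mathbf 0)+(K-1)\mathbf 1\qquad\forall\,\mathbf x\in\mathcal X.$$

After shifting labels, every hidden node can thus be given the range $\{0,\dots,K-1\}$.

If two hidden nodes have the same optimal label for all $\mathbf x$, we identify them. This preserves the form (1) and the represented function. Adding isolated nodes if necessary, we may assume that there are exactly $h=K^{|\mathcal X|}$ hidden nodes. We may also assume that all terms are finite.

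Finite convex MRF functions on the complete graph with $n+h$ nodes and $K$ labels form a polyhedral cone. Fix a map $\mathbf y:\mathcal X\to\{0,\dots,K-1\}^h$. The functions $E$ for which $\mathbf y(\mathbf x)$ is optimal for every $\mathbf x$ form a polyhedral subcone. Its image under the linear map $E\mapsto E(\cdot,\mathbf y(\cdot))$ is polyhedral, and hence closed. The set of MRF-representable functions is the union of these finitely many images. □
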